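\documentclass[pra,aps,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Optimal Number of Random Fourier Features for Approximating Variational Quantum Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A variational quantum circuit (VQC) with Hamiltonian encoding computes a Fourier series, and Random Fourier Features (RFF) imitate it classically from $D$ sampled frequencies. Consider $L$ Pauli encoding gates on each of $d$ inputs, a ridge parameter $\lambda\le1$, and labels of root mean square $\sigma$. Landman et al.\ showed that $d\sigma^2/(\lambda^4\epsilon^2)$ samples, up to logarithms, reproduce the trained model within $\epsilon$ at every input. We determine the worst-case number of samples up to absolute constants. For failure probability $\delta$ and $\epsilon$ below a fixed fraction of $\sigma$, it is
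\[
\frac{\sigma^2}{\lambda\epsilon^2}\Big[d\log\big(d(2L+1)\big)+\min\Big\{(2L+1)^d,\frac1\lambda\Big\}\log\frac1\delta\Big].
\]
The exponent of $1/\lambda$ thus falls from four to two, and to one in the term that grows with the dimension. The lower bound holds for every $d$ and $L$. The upper bound extends to all Hamiltonian encodings and all sampling distributions on their spectra.
\end{abstract}
\maketitle

\section*{Introduction}

Variational quantum circuits (VQCs) are among the most studied quantum models for learning from classical data. Their outputs are Fourier series whose frequencies are fixed by the encoding gates \cite{schuld}. A classical computer can fit such a series directly \cite{schreiber}, but the number of frequencies is exponential in the input dimension. Landman, Thabet, Dalyac, Mhiri and Kashefi \cite{landman} proposed to keep only a random sample of them, following the Random Fourier Features (RFF) method \cite{rahimi}. Their main theorem says that the model trained on this sample is uniformly close to the model trained on the whole spectrum, with a sample size nearly linear in the dimension.

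How many frequencies does this approximation really need? The bound of \cite{landman} contains the factor $\lambda^{-4}$, where $\lambda$ is the regularization parameter. Its authors point out that this factor makes the bound uninformative for realistic $\lambda$. Whether the factor comes from the method or from its analysis was left open.

In this work, we answer the question for Pauli encodings, up to absolute constants and simultaneously in the dimension, the number of gates, the regularization, the accuracy and the confidence. For a large spectrum, the cost is the sum of two terms. One is proportional to $d\log(2dL)/\lambda$ and pays for uniformity over the inputs. The other is proportional to $1/\lambda^2$, does not depend on the dimension, and can already be observed at a single test point. The upper bound follows from a short argument with standard tools. Most of our effort goes into constructing training sets on which the Pauli kernel itself requires this many samples.

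Sections \ref{sec:model} and \ref{sec:rff} define the two models being compared. Section \ref{sec:results} discusses earlier work, states the theorems and describes their scope. All proofs are in the appendices.

\section{Fourier Description of Trained Quantum Models}
\label{sec:model}

\subsection{Definitions}

A VQC maps $x\in\R^d$ to $\langle0|U(x;\theta)^\dagger OU(x;\theta)|0\rangle$, where each gate that depends on $x$ is a Hamiltonian evolution for a time equal to one coordinate of $x$. This function is a Fourier series on a finite spectrum $\Omega\subset\R^d$ \cite{schuld}. With $L$ Pauli rotations per coordinate,
\begin{equation}\label{eq:pauli}
\Omega=\{-L,\dots,L\}^d,\qquad|\Omega|=(2L+1)^d .
\end{equation}
A training set is a list $\{(x_i,y_i)\}_{i=1}^M$ in $\R^d\times\R$, and we write $\sigma_y^2=\frac1M\sum_iy_i^2$. We make no statistical assumption on it.

\subsection{Trained Models are Kernel Ridge Regressors}

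Let $p$ be a probability distribution with support $\Omega$. The trained model $f$ is the series
\begin{equation}
f(x)=\sum_{\omega\in\Omega}\sqrt{p(\omega)}\,\big[a_\omega\cos(\omega\cdot x)+b_\omega\sin(\omega\cdot x)\big]
\end{equation}
whose coefficients minimize
\begin{equation}\label{eq:loss}
\frac1M\sum_{i=1}^M\big(f(x_i)-y_i\big)^2+\lambda\sum_{\omega\in\Omega}(a_\omega^2+b_\omega^2).
\end{equation}
Equivalently, $f$ is the kernel ridge regressor for the shift-invariant kernel $k(x-x')$, where $k(x)=\sum_\omega p(\omega)\cos(\omega\cdot x)$. This is the VQC with ``full freedom'' on its coefficients analyzed in \cite{landman}. For Pauli encoding we take $p$ uniform on the full spectrum \eqref{eq:pauli}, as in the proof of Theorem 1 of that paper.

\section{Random Fourier Features Replace the Spectrum by a Sample}
\label{sec:rff}

The RFF method draws $\omega_1,\dots,\omega_D$ independently from $p$. It then performs ridge regression, with the same data and the same $\lambda$, on the $2D$ features $D^{-1/2}\cos(\omega_j\cdot x)$ and $D^{-1/2}\sin(\omega_j\cdot x)$. The result $\tilde f$ is the kernel ridge regressor for
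\begin{equation}
\tilde k(x)=\frac1D\sum_{j=1}^D\cos(\omega_j\cdot x).
\end{equation}
In the terminology of \cite{landman}, a uniform $p$ gives \emph{Distinct} sampling, and weighting the frequencies by their multiplicities gives \emph{Tree} sampling. All probabilities below refer to the draw of the frequencies.

\section{Optimal Bounds for Approximating VQCs}
\label{sec:results}

\subsection{Related Work}

For $\lambda\le1$ and a compact domain $\X$ of diameter $|\X|$, Theorem 1 of \cite{landman} guarantees $\sup_\X|f-\tilde f|\le\epsilon$ with probability $1-\delta$ once $D$ is of order
\begin{equation}\label{eq:old}
\frac{d\,\sigma_y^2}{\lambda^4\epsilon^2}\Big[\log(dL^2|\X|)+\log\frac{\sigma_y}{\lambda^2\epsilon}+\log\frac1\delta\Big].
\end{equation}
It is derived from a result of Sutherland and Schneider \cite{sutherland}, who insert a uniform bound on $\tilde k-k$ into a perturbation inequality of the type introduced in \cite{cortes}. The sharper kernel estimate of Sriperumbudur and Szab\'o \cite{sriperumbudur} removes the middle logarithm and the factor $d$ in front of $\log(1/\delta)$. It leaves $\lambda^{-4}$ unchanged, because that factor comes from the perturbation inequality.

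Better dependence on $\lambda$ is known for average errors. The closest result is due to Wang \cite{wang}. He bounds the mean square of $f-\tilde f$ by $O(\sigma_y^2/(\lambda D))$ when training and test points have the same distribution and $\lambda$ is at least about $M^{-1/2}$, and he gives a lower bound for random sign features. The variance parameter in our upper bound, the squared norm of the weight vector of $f$, is the one he uses. Prediction risk is studied in \cite{rudi,avron}, and the lower bound of \cite{avron} for spectral approximation of the Gaussian kernel exploits rarely sampled frequencies, as ours does. None of these results controls the error at every input.

For quantum models, Sweke et al.\ \cite{sweke} and Sahebi et al.\ \cite{sahebi} give conditions under which RFF matches the risk of a VQC. Thabet et al.\ \cite{thabet} study mean-square approximation and ask when a VQC departs from the minimum-norm solution. Sweke, Shin and Gil-Fuster \cite{swekeshin} show that many of the relevant kernels can be evaluated exactly, so that RFF serves mainly to avoid working with an $M\times M$ matrix. To our knowledge, the optimal form of \eqref{eq:old} has not been determined before.

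\subsection{Necessary and Sufficient Number of Samples}

\subsubsection{Pauli encoding}

For Pauli encoding both models are $2\pi$-periodic, so a bound on $[0,2\pi]^d$ holds on all of $\R^d$. Part (i) of the following theorem is proved in Appendix \ref{app:upper}, and part (ii) in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:pauli}
There are absolute constants $c,C>0$ with the following property. Let $d,L\ge1$ be integers, $0<\lambda\le1$, $0<\delta\le1/3$ and $\sigma,\epsilon>0$. Let $p$ be uniform on $\Omega=\{-L,\dots,L\}^d$, let $\X=[0,2\pi]^d$, and set
\begin{equation}\label{eq:Dstar}
D_*=\frac{\sigma^2}{\lambda\epsilon^2}\Big[d\log\big(d(2L+1)\big)+\min\Big\{|\Omega|,\frac1\lambda\Big\}\log\frac1\delta\Big].
\end{equation}
\begin{enumerate}
\item[(i)] If $\epsilon\le\sigma$ and $D\ge CD_*$, then for every training set with $\sigma_y\le\sigma$,
\[
\PP\Big(\sup_{x\in\X}|f(x)-\tilde f(x)|\le\epsilon\Big)\ge1-\delta .
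\]
\item[(ii)] If $\epsilon\le c\sigma$ and $1\le D\le cD_*$, then this inequality fails for some training set with inputs in $\X$ and $\sigma_y=\sigma$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:old} exceeds $D_*$ by a factor of order at least $\min\{\lambda^{-3},d\lambda^{-2}\}$. When $|\Omega|\ge1/\lambda$, the theorem reads
\begin{equation}
D_*\asymp\frac{\sigma^2}{\epsilon^2}\Big[\frac{d\log(2dL)}{\lambda}+\frac{\log(1/\delta)}{\lambda^2}\Big].
\end{equation}
In particular, the dependence $1/\lambda$ known for mean-square error does not extend to uniform error. Note also that the first term in the bracket of \eqref{eq:Dstar} equals $\log|\Omega|+d\log d$. For fixed $L$ and growing $d$, a number of samples proportional to $\log|\Omega|$ is therefore not enough.

\subsubsection{General encodings}

The upper bound uses no structure of the spectrum, so it covers Distinct and Tree sampling for any encoding Hamiltonians. It is proved in this generality in Appendix \ref{app:upper}.

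\begin{theorem}\label{thm:general}
Let $p$ be a distribution with finite support $\Omega\subset\R^d$, and let $\X\subset\R^d$ be compact. Put $\Lambda=\max_\Omega\|\omega\|_2$ and $p_{\min}=\min_\Omega p(\omega)$. Fix a training set, and let $0<\lambda\le1$, $0<\delta\le1/3$ and $0<\epsilon\le\sigma_y$. Then $\sup_\X|f-\tilde f|\le\epsilon$ with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:general}
D\ge\frac{C\sigma_y^2}{\lambda\epsilon^2}\Big[d\log(2+\Lambda|\X|)+\min\Big\{\frac1{p_{\min}},\frac1\lambda\Big\}\log\frac1\delta\Big],
\end{equation}
where $C$ is an absolute constant. If the error is measured instead in $L^2(\nu)$, for any fixed probability measure $\nu$ on $\R^d$, the first term in the bracket can be omitted.
\end{theorem}

The measure $\nu$ need not be related to the training data, and it may be a single point.

\subsection{Origin of the Two Terms}

We outline the proofs here. The error $\tilde f-f$ splits exactly into two parts. The first is the Monte Carlo error made by sampling the terms of $f$ while keeping their coefficients. Its variance is at most $\sigma_y^2/(4\lambda D)$, and taking its supremum produces the term containing $d$. The second part is the effect of refitting the coefficients. It is bounded at all inputs at once by a single Hilbert-space norm, so the dimension does not enter.

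To leading order, the error at a point $x$ is an average of $D$ centered copies of $\re[w(\omega)\overline{r(\omega)}]$. Here $w$ is the weight vector of $f$, and $r$ is the part of the feature vector of $x$ that the data do not explain. This product has variance of order $\sigma_y^2/\lambda^2$ if $w$ and $r$ concentrate on the same fraction $\lambda$ of the spectrum. The difficulty is that every feature vector is spread evenly over $\Omega$, so the concentration must come from the positions of the data.

We place the data along a line, on two half-lattices shifted against each other, which pushes $r$ toward the edges of the frequency band. Such shifted lattices are familiar from the classical examples showing that Kadec's $1/4$ theorem is sharp \cite{young}. One extra node, placed at an intermediate scale, lets us reach the full variance without logarithmic loss. For the term containing $d$, we apply the second moment method to a Riesz product, both standard tools for random Fourier series \cite{kahane}. A similar $d\log d$ occurs for the injective norm of random tensors \cite{aubrun}.

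\subsection{Limitations}

As in \cite{landman}, the reference model is the minimizer of \eqref{eq:loss}. A circuit with constrained coefficients, or one trained with a different objective, may reach another function \cite{sweke,thabet}. Our theorems do not address that difference. Similarly, for the \emph{Grid} sampling of \cite{landman}, Theorem \ref{thm:general} bounds the distance to the model trained on the whole grid, and not the discretization error.

The lower bound concerns the algorithm of Section \ref{sec:rff}, and does not restrict other classical algorithms. It is a worst case over training sets of any size with a given $\sigma_y$, and typical data may need fewer samples. Our example for the term containing $d$ has a fraction $\lambda$ of labels of size $\sigma/\sqrt\lambda$. The shifted-lattice example, which produces the term $1/\lambda^2$, has labels of size $O(\sigma)$ when $|\Omega|\ge1/\lambda$. We have not optimized the constants.

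\section{Conclusion}

We have found, up to absolute constants, the number of random frequencies needed to reproduce a ridge-trained Pauli model at every input. The factor $\lambda^{-4}$ of the earlier guarantee came from its analysis, whereas a factor $\lambda^{-2}$ is inherent in the method when the spectrum is large. That cost is added to the cost of the dimension, and the two do not multiply. It remains open whether Theorem \ref{thm:general} is also sharp for Tree sampling, and how small the training sets in the lower bound can be.

\appendix

\section{Exact Formulas for the Approximation Error}
\label{app:formulas}

Throughout the appendices, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and
\[
u=\log(1/\delta)>1,\qquad Q=\min\{1/p_{\min},1/\lambda\}\ge1 .
\]

Let $\HH$ be the real Hilbert space of functions $a:\Omega\to\mathbb C$ with inner product $\ip{a}{a'}=\re\sum_\omega p(\omega)a(\omega)\overline{a'(\omega)}$. We also write $\|a\|_\infty=\max_\omega|a(\omega)|$. Define
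\[
e_x(\omega)=e^{-i\omega\cdot x},\qquad F_a(x)=\ip{a}{e_x}.
\]
Then $\|e_x\|=1$ and $\ip{e_x}{e_{x'}}=k(x-x')$.

We allow \emph{weighted training sets} $(\mu,y)$, where $\mu$ is a countably supported probability measure on $\R^d$ and $y$ is a bounded real function. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\sigma_y=\|y\|_\mu$. An ordinary training set corresponds to its empirical measure. If an input is repeated, averaging its labels changes neither model and does not increase $\sigma_y$.

Let $S:\HH\to L^2(\mu)$ be the map $a\mapsto F_a$, so that $S^*g=\int g(x)e_x\,d\mu(x)$. Put
\[
K=SS^*,\qquad T=S^*S,\qquad B=T(T+\lambda)^{-1}=S^*(K+\lambda)^{-1}S .
\]
Let $\tilde p$ be the empirical distribution of $\omega_1,\dots,\omega_D$. The function $\rho=\tilde p/p$ acts on $\HH$ by multiplication, and $\|\rho^{1/2}e_x\|=1$. With $\Delta=\rho-1$ and $\tilde K=S\rho S^*$, the two models are
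\begin{equation}\label{eq:models}
f=F_w,\quad w=S^*\alpha,\quad\alpha=(K+\lambda)^{-1}y;\qquad
\tilde f=F_{\rho S^*\tilde\alpha},\quad\tilde\alpha=(\tilde K+\lambda)^{-1}y .
\end{equation}
The sampling error attached to $a\in\HH$ is the centered average
\begin{equation}
G_a(x)=F_{\Delta a}(x)=\frac1D\sum_{j=1}^D\re\big[a(\omega_j)e^{i\omega_j\cdot x}\big]-F_a(x).
\end{equation}
For $V=S$ or $V=S\rho^{1/2}$, the singular value decomposition gives
\begin{equation}\label{eq:svd}
\|(VV^*+\lambda)^{-1}V\|\le\frac1{2\sqrt\lambda},\qquad0\le V^*(VV^*+\lambda)^{-1}V\le1 .
\end{equation}
In particular,
\begin{equation}\label{eq:wnorm}
\|w\|\le\frac{\sigma_y}{2\sqrt\lambda},\qquad\|w\|_\infty\le\|\alpha\|_\mu\le\frac{\sigma_y}{\lambda}.
\end{equation}

\begin{lemma}\label{lem:identities}
Let $x\in\R^d$ and $r=(1-B)e_x$. Then
\begin{align}
\tilde f(x)-f(x)&=G_w(x)-J(x),\qquad J(x):=\ip{S\rho e_x}{(\tilde K+\lambda)^{-1}G_w}_\mu,\label{eq:id1}\\
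\tilde f(x)-f(x)&=\ip{\Delta w}{r}-\ip{G_r}{(\tilde K+\lambda)^{-1}G_w}_\mu.\label{eq:id2}
\end{align}
\end{lemma}

\begin{proof}
Since $(\tilde K-K)\alpha=S\Delta w=G_w$, we have $\tilde\alpha-\alpha=-(\tilde K+\lambda)^{-1}G_w$. Pairing $\rho S^*\tilde\alpha-w=\Delta w+\rho S^*(\tilde\alpha-\alpha)$ with $e_x$ gives \eqref{eq:id1}.

Let $\eta=(K+\lambda)^{-1}Se_x$. Then $e_x=r+S^*\eta$ and $Sr=\lambda\eta$, so $S\rho e_x=G_r+(\tilde K+\lambda)\eta$. Substituting this into $J(x)$ and using $G_w(x)-\ip{\eta}{G_w}_\mu=\ip{\Delta w}{r}$ gives \eqref{eq:id2}.
\end{proof}

\section{Probabilistic Tools}

We use Bernstein's inequality in a Hilbert space \cite{pinelis}, in the following form. If $\zeta_1,\dots,\zeta_D$ are independent copies of $\zeta$, with $\|\zeta\|\le b$ and $\E\|\zeta\|^2\le v^2$, then for every $t>0$,
\begin{equation}\label{eq:bernstein}
\Big\|\frac1D\sum_j\zeta_j-\E\zeta\Big\|\le2\Big(v\sqrt{\frac tD}+\frac{bt}D\Big)\quad\text{with probability at least }1-2e^{-t}.
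\end{equation}
Write $\EE_a(t)=\|a\|\sqrt{t/D}+\|a\|_\infty t/D$. For a fixed $a\in\HH$ and a fixed probability measure $\nu$, applying \eqref{eq:bernstein} in $L^2(\nu)$ gives
\begin{equation}\label{eq:GL2}
\|G_a\|_\nu\le2\EE_a(t)\quad\text{with probability at least }1-2e^{-t}.
\end{equation}

We also use the Berry--Esseen theorem. The distribution function of a standardized sum of $n$ independent copies of $Y$ differs from the standard normal one by at most
\begin{equation}\label{eq:BE}
\frac{\E|Y-\E Y|^3}{(\Var Y)^{3/2}\sqrt n}\le\frac{\sup|Y-\E Y|}{\sqrt{n\Var Y}}.
\end{equation}

\section{Proof of the Upper Bounds}
\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The argument only uses an upper bound $\sigma\ge\sigma_y$ with $\epsilon\le\sigma$, so we assume \eqref{eq:general} with $\sigma$ in place of $\sigma_y$. We may take $\Lambda>0$, since otherwise $\tilde f=f$. Put $h=d\log(2+\Lambda|\X|)$ and $t=\log(8/\delta)\le3u$. For $C\ge3$ we have $h+t\le\lambda D$. By \eqref{eq:wnorm},
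\begin{equation}\label{eq:Ew}
\EE_w(s)\le2\sigma\sqrt{s/(\lambda D)}\qquad\text{for }s\le\lambda D.
\end{equation}
We bound the two terms of \eqref{eq:id1}.

\emph{The term $G_w$.} For $j\ge0$, let $\X_j$ be a maximal $2^{-j}/\Lambda$-separated subset of $\X$. Comparing volumes shows that it has at most $(1+2^{j+1}\Lambda|\X|)^d\le e^{(j+2)h}$ points. For $j\ge1$, assign to each $x\in\X_j$ a parent $x'\in\X_{j-1}$ within distance $2^{1-j}/\Lambda$.

The increment $G_w(x)-G_w(x')$ is a centered average of variables bounded by $2^{1-j}|w(\omega)|$. For $j=0$ the same is true of $G_w(x)$ itself. Apply \eqref{eq:bernstein} to each of these averages with
\[
t_j=(j+2)h+j+t\le(3j+2)(h+t).
\]
The total failure probability is at most $\sum_j2e^{-j-t}\le\delta/2$. We sum along chains of parents, and use the continuity of $G_w$ and the density of $\bigcup_j\X_j$. This gives
\begin{equation}\label{eq:Gsup}
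\sup_\X|G_w|\le\sum_{j\ge0}2^{2-j}(3j+2)\,\EE_w(h+t)=40\,\EE_w(h+t)\le80\,\sigma\sqrt{\frac{h+t}{\lambda D}}.
\end{equation}

\emph{The term $J$ when $Q=1/\lambda$.} The first inequality of \eqref{eq:svd} gives $|J(x)|\le\|G_w\|_\mu/(2\sqrt\lambda)$ for all $x$. By \eqref{eq:GL2}, $\sup_{\R^d}|J|\le\sqrt Q\,\EE_w(t)$ except with probability $\delta/4$.

\emph{The term $J$ when $Q=1/p_{\min}$.} Now $|\Omega|\le Q\le1/\lambda$, and hence $D\ge CQ^2u$. By the multiplicative Chernoff bound,
\[
\PP\big(\min\nolimits_\Omega\rho<1/2\big)\le Qe^{-D/(8Q)}\le\delta/4\qquad\text{for }C\ge32 .
\]
When $\rho\ge1/2$, write $G_w=S\rho^{1/2}(\rho^{-1/2}\Delta w)$. The second inequality of \eqref{eq:svd} then gives $|J(x)|\le\sqrt2\,\|\Delta w\|$ for all $x$. The vector $\Delta w$ is the centered average of the vectors $w\mathbf 1_{\{\omega_j\}}/p(\omega_j)$, whose norms are at most $\sqrt Q\,|w(\omega_j)|$. By \eqref{eq:bernstein}, $\|\Delta w\|\le2\sqrt Q\,\EE_w(t)$ except with probability $\delta/4$.

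In both cases, with probability at least $1-\delta$,
\[
\sup_\X|\tilde f-f|\le\frac{\sigma}{\sqrt{\lambda D}}\Big(80\sqrt{h+t}+6\sqrt{Qt}\Big),
\]
which is at most $\epsilon$ for $C$ large enough. For the statement in $L^2(\nu)$, use \eqref{eq:GL2} in place of \eqref{eq:Gsup}. The quantity $h$ then plays no role.
\end{proof}

Theorem \ref{thm:pauli}(i) follows, because in that setting $1/p_{\min}=|\Omega|$ and $2+\Lambda|\X|=2+2\pi dL\le(d(2L+1))^3$.

\section{Proof of the Lower Bound for Pauli Encoding}
\label{app:lower}

From now on $p$ is uniform on $\{-L,\dots,L\}^d$. We write
\[
q=2L+1,\qquad N=q^d,\qquad H=d\log(dq),\qquad Q=\min\{N,1/\lambda\}.
\]
Integrals and volumes on the torus $(\R/2\pi\mathbb Z)^d$ refer to the uniform probability measure.

\subsection{From a variance estimate to a failure probability}

For $m\ge1$, we say that $\mu$ has \emph{order $m$} if
\[
\mu=(1-\kappa)\delta_{x_*}+\kappa\nu,\qquad0\le\kappa\le\min\{1,\lambda m\},
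\]
for some point mass $\delta_{x_*}$ and probability measure $\nu$. We then put $\bar\nu=(\nu+\delta_{x_*})/2$.

\begin{lemma}\label{lem:order}
Let $\mu$ have order $m$, and let $K'$ be $K$ or $\tilde K$. Then $\ip{g}{(K'+\lambda)^{-1}g}_\mu\le6m\|g\|_{\bar\nu}^2$ for every bounded function $g$. Moreover, $\|Bv\|_\infty\le3\sqrt m\,\|v\|$ for every $v\in\HH$.
\end{lemma}

\begin{proof}
Write $K'=S\rho'S^*$ with $\rho'\in\{1,\rho\}$. The value of the ridge problem with labels $g$ is
\[
\ip{g}{(K'+\lambda)^{-1}g}_\mu=\min_{a\in\HH}\Big\{\|a\|^2+\lambda^{-1}\|g-S\sqrt{\rho'}\,a\|_\mu^2\Big\}.
\]
Take $a=g(x_*)\sqrt{\rho'}\,e_{x_*}$. The function $S\sqrt{\rho'}\,a$ equals $g$ at $x_*$ and is bounded by $|g(x_*)|$. The minimum is therefore at most
\[
g(x_*)^2+2m\big(\|g\|_\nu^2+g(x_*)^2\big)\le6m\|g\|_{\bar\nu}^2 .
\]

For the second claim, fix $\omega$ and a phase $\theta$, and let $g(x)=\cos(\theta-\omega\cdot x)$. By the Cauchy--Schwarz inequality and the first claim,
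\[
\re\big[e^{i\theta}(Bv)(\omega)\big]=\ip{g}{(K+\lambda)^{-1}Sv}_\mu\le\sqrt{6m}\,\ip{v}{Bv}^{1/2}\le3\sqrt m\,\|v\|.\qedhere
\]
\end{proof}

We will take labels of the form $y=F_v$, so that $w=Bv$. For a test point $x$ and $r=(1-B)e_x$, define the random variable
\begin{equation}\label{eq:Y}
Y=\re\big[w(\omega)\overline{r(\omega)}\big],\qquad\omega\sim p .
\end{equation}

\begin{lemma}\label{lem:anti}
For each $\gamma\in(0,1]$ there are $c_\gamma,C_\gamma>0$ such that the following holds. Suppose that $\mu$ has order $m$, that $y=F_v$ with $\|v\|\le1$, and that $\Var Y\ge\gamma^2m$ at the test point $x$. Then for all $D\ge C_\gamma m$,
\[
\PP\Big(|\tilde f(x)-f(x)|\ge c_\gamma\min\big\{1,\sqrt{mu/D}\big\}\Big)>\delta .
\]
\end{lemma}

\begin{proof}
We have $\|w\|,\|r\|\le1$. Lemma \ref{lem:order} gives $\|w\|_\infty\le3\sqrt m$ and $\|r\|_\infty\le4\sqrt m$, so $|Y|\le12m$. Take $C_\gamma\ge80$ and set
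\[
n=\big\lfloor\min\{u/\log3,\ D/(C_\gamma m)\}\big\rfloor\ge1 .
\]

The first term of \eqref{eq:id2} is the centered average of $D$ copies of $Y$. Divide them into $n$ blocks, each of size at least $D/(2n)\ge C_\gamma m/2$. For large $C_\gamma$, the error \eqref{eq:BE} in each block is at most $0.02$. A standard normal variable exceeds $1/5$ with probability more than $0.42$. So the centered sum of each block exceeds $(\gamma/5)\sqrt{mD/(2n)}$ with probability at least $0.4$. By independence,
\[
\PP\Big(\ip{\Delta w}{r}\ge\frac\gamma8\sqrt{mn/D}\Big)\ge0.4^n .
\]

By Cauchy--Schwarz and Lemma \ref{lem:order}, the second term of \eqref{eq:id2} is at most $6m\|G_r\|_{\bar\nu}\|G_w\|_{\bar\nu}$ in absolute value. Apply \eqref{eq:GL2} with $t=5n$, recalling that $D\ge80mn$. Both norms are then at most $4\sqrt{5n/D}$, except with probability $4e^{-5n}\le0.05^n$. The second term is thus at most $480\,mn/D$, which is below $(\gamma/16)\sqrt{mn/D}$ for large $C_\gamma$.

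The error is therefore at least $(\gamma/16)\sqrt{mn/D}$ with probability at least $0.4^n-0.05^n\ge0.35^n>3^{-n}\ge\delta$. Since $n$ is at least half of the minimum defining it, the lemma follows.
\end{proof}

\subsection{An interpolation formula on shifted lattices}

The next lemma provides nodes with two competing properties. The value of a function at $0$ can be recovered from its values at the nodes if its frequencies are at most $\pi-1/R$. Yet a function of bounded norm, with frequencies at most $\pi+1/R$, vanishes at every node and equals one at $0$.

\begin{lemma}\label{lem:nodes}
For every $R\ge16$ there are a $\frac12$-separated set $Z\subset\R$, real numbers $(\beta_z)_{z\in Z}$, and an entire function $\Phi$, real on $\R$ and of exponential type at most $\pi+1/R$, such that:
\begin{enumerate}
\item[(a)] $\sum_z|\beta_z|\lesssim\sqrt R$, and $\sum_z\beta_ze^{-i\xi z}=1$ for all real $\xi$ with $|\xi|\le\pi-1/R$;
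\item[(b)] $\Phi(0)=1$, $\Phi$ vanishes on $Z$, and $-\Phi(13/8)\gtrsim1$;
\item[(c)] $\sum_{z\in Z'}\Phi(z)^2\lesssim1$ for every $\frac12$-separated $Z'\subset\R$, and $\int_\R\Phi^2\lesssim1$;
\item[(d)] for real $z$ with $|z|\ge R$, we have $|\Phi(z)|\lesssim R^{3/2}/z^2$, and also $|\beta_z|\lesssim R^{3/2}/z^2$ if $z\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The even entire function
\[
g_0(z)=\frac{\Gamma(9/8)^2}{\Gamma(9/8+z)\,\Gamma(9/8-z)}
\]
satisfies $g_0(0)=1$. Its zeros are the points $\pm(9/8+j)$ with $j=0,1,\dots$, and they are simple. The reflection formula and Stirling's formula give
\begin{equation}\label{eq:g0}
|g_0(z)|=\frac{\Gamma(9/8)^2}{\pi}\Big|\frac{\Gamma(z-1/8)}{\Gamma(z+9/8)}\sin\pi(z-\tfrac98)\Big|
\asymp|z|^{-5/4}\big|\sin\pi(z-\tfrac98)\big|
\end{equation}
for $\re z\ge0$ and $|z|\ge1$.

Let $b$ be the element of $13/8+\mathbb Z$ in $[R^{1/4},R^{1/4}+1)$, so that $2\le b\le R/2$. Define
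\[
g(z)=\Big(1-\frac zb\Big)g_0(z),\qquad\psi(z)=\Big(\frac{\sin(z/2R)}{z/2R}\Big)^2,\qquad\Phi=g\psi .
\]
Let $Z$ be the zero set of $g$. It is $\frac12$-separated and all the zeros are simple. Put
\[
\beta_z=-\frac{\psi(z)}{z\,g'(z)},\qquad z\in Z.
\]
The functions $g$ and $\psi$ have types at most $\pi$ and $1/R$, and $0\le\psi(z)\le\min\{1,4R^2/z^2\}$ on $\R$.

\emph{Size of the weights.} By \eqref{eq:g0} and the evenness of $g_0$, we have $|g'(z)|\asymp|z|^{-5/4}(1+|z-b|)/b$ for all $z\in Z$, including $z=b$. Hence
\[
|\beta_z|\lesssim\frac{b\,|z|^{1/4}\,\psi(z)}{1+|z-b|}.
\]
The nodes with $|z|\le2b$ contribute $O(b^{5/4}\log b)=O(\sqrt R)$ to $\sum|\beta_z|$. Those with $2b<|z|<R$ contribute $O(bR^{1/4})=O(\sqrt R)$. For $|z|\ge R$ we have $|\beta_z|\lesssim b|z|^{-3/4}R^2/z^2\lesssim R^{3/2}/z^2$, and these also sum to $O(\sqrt R)$.

\emph{The interpolation formula.} Let $|\xi|\le\pi-1/R$. We integrate $e^{-i\xi z}\psi(z)/(zg(z))$ over the circles $|z|=13/8+n$, for large integers $n$. On these circles the numerator is at most $4R^2|z|^{-2}e^{\pi|\im z|}$ in modulus. Their right halves stay at distance at least $1/2$ from $9/8+\mathbb Z$. So \eqref{eq:g0} and evenness give $|zg(z)|\gtrsim b^{-1}|z|^{3/4}e^{\pi|\im z|}$, and the integrals tend to zero. The residue at $0$ is $1$, and the residue at $z\in Z$ is $-\beta_ze^{-i\xi z}$. This proves (a).

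\emph{The function $\Phi$.} The first two claims of (b) are immediate. For the third, $g_0(13/8)$ is a negative constant because $\Gamma(-1/2)<0$, while $1-13/(8b)\ge3/16$ and $\psi(13/8)\ge1/2$. On the real line,
\[
|\Phi(z)|\lesssim(1+|z|/b)(1+|z|)^{-5/4}\min\{1,R^2/z^2\}.
\]
This gives the bound on $\Phi$ in (d). It also shows that the sum and the integral in (c) are $O(1+b^{-2}\sqrt R)=O(1)$.
\end{proof}

\subsection{A training set with the largest possible variance}

\begin{proposition}\label{prop:hard}
There are absolute constants $m_0,c_1,\gamma>0$ such that the following holds whenever $m_0\le m\le c_1Q$. There exist a measure $\mu$ of order $m$ and labels $y=F_v$ with $\|v\|\le1$ such that $\sigma_y^2\lesssim\lambda$ and $\Var Y\ge\gamma^2m$ at the test point $x=0$.
\end{proposition}

\begin{proof}
We use Lemma \ref{lem:nodes} with a value $R\asymp m$ that is fixed in Step 2. For now, assume that $R$ exceeds a large absolute constant and that $\vartheta:=R/N\le1/6$.

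\emph{Step 1: transfer to the Pauli spectrum.} Define $P\in[N/2,N]$ by $\pi N/P=\pi+1/R$, and consider the line
\[
x(z)=\frac{2\pi z}{P}\,(1,q,\dots,q^{d-1}),\qquad z\in\R .
\]
Then $\omega\cdot x(z)=\xi(\omega)z$, where $\xi(\omega)=(2\pi/P)\sum_i\omega_iq^{i-1}$. By uniqueness of balanced base-$q$ expansions, $\xi$ is a bijection from $\Omega$ onto the multiples of $2\pi/P$ in $[-\pi-1/R,\pi+1/R]$. The edge set $A=\{\omega:|\xi(\omega)|>\pi-1/R\}$ therefore satisfies
\begin{equation}\label{eq:pA}
p(A)\le\frac2N\Big(\frac{P}{\pi R}+1\Big)\le\frac1R .
\end{equation}

Let $\Phi_P(z)=\sum_{n\in\mathbb Z}\Phi(z+nP)$. Lemma \ref{lem:nodes}(d) gives
\begin{equation}\label{eq:per}
|\Phi_P(z)-\Phi(z)|\lesssim\vartheta^2/\sqrt R\qquad\text{for }|z|\le P/2 .
\end{equation}
By the Paley--Wiener theorem, the Fourier transform of $\Phi$ vanishes outside $[-\pi-1/R,\pi+1/R]$. So $\Phi_P$ is a real trigonometric polynomial with frequencies in $\xi(\Omega)$. Let $a_0(\omega)$ be $N$ times its coefficient at $\xi(\omega)$, so that $F_{a_0}(x(z))=\Phi_P(z)$. Parseval's identity, (c) and \eqref{eq:per} give
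\[
\|a_0\|^2=\frac NP\int_{-P/2}^{P/2}\Phi_P^2\lesssim1 .
\]
By (b) and \eqref{eq:per}, for large $R$ we have $\Phi_P(0)\ge1/2$ and $\Phi_P(13/8)<0$. Choose a real zero $z_*$ of $\Phi_P$, and set $x_*=x(z_*)$.

Next we estimate $\sum_{z\in Z}|\beta_z|\Phi_P(z)^2$. Since $\Phi$ vanishes on $Z$, the nodes with $|z|\le P/2$ contribute $O(\vartheta^4/\sqrt R)$, by (a) and \eqref{eq:per}. Consider a window $|z-nP|\le P/2$ with $n\ne0$. There $|\beta_z|\lesssim\vartheta^2/(n^2\sqrt R)$ by (d). The window contains at most $2P+1$ nodes, so periodicity, (c) and \eqref{eq:per} bound the sum of $\Phi_P(z)^2$ over them by $O(1+P\vartheta^4/R)=O(1)$.

Summing over $n$, we obtain an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:C1}
\sum_z|\beta_z|\le C_1\sqrt R,\qquad\|a_0\|^2\le C_1,\qquad\sum_z|\beta_z|\,F_{a_0}(x(z))^2\le\frac{C_1\vartheta^2}{\sqrt R}.
\end{equation}

\emph{Step 2: the inputs.} Put
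\[
\tau_0=\frac1{8C_1},\qquad\Theta=\frac{16C_1}{\tau_0^2},\qquad R=\frac{m}{\Theta C_1}.
\]
By taking $m_0$ large, we can make $R$ exceed any given absolute constant. By taking $c_1\le1$ small, we ensure $\vartheta\le1/6$ and $\Theta\vartheta^2\le1$. Define
\begin{equation}\label{eq:mu}
\mu=(1-\kappa)\,\delta_{x_*}+\lambda\Theta\sqrt R\sum_{z\in Z}|\beta_z|\,\delta_{x(z)},\qquad
\kappa=\lambda\Theta\sqrt R\sum_z|\beta_z| .
\end{equation}
Since $\kappa\le\lambda m\le1$, this is a probability measure of order $m$.

\emph{Step 3: the residual $r=(1-B)e_0$ is not small.} The operator $1+T/\lambda$ defines an inner product with squared norm $\|a\|^2+\lambda^{-1}\|F_a\|_\mu^2$. Since $(1+T/\lambda)r=e_0$,
\begin{equation}\label{eq:tau}
\tau:=\ip{r}{e_0}=\|r\|^2+\lambda^{-1}\|F_r\|_\mu^2,\qquad\tau\le1 .
\end{equation}
As $F_{a_0}(x_*)=0$, the squared norm of $a_0$ in this inner product is at most $C_1(1+\Theta\vartheta^2)\le2C_1$. Cauchy--Schwarz gives
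\[
\tfrac12\le F_{a_0}(0)=\ip{a_0}{(1+T/\lambda)r}\le\sqrt{2C_1\tau},
\]
so $\tau\ge\tau_0$.

\emph{Step 4: the edge part of $r$ is seen by the data.} Let $\hat\beta=\sum_z\beta_ze_{x(z)}\in\HH$. By Lemma \ref{lem:nodes}(a), $\hat\beta$ agrees with $e_0\equiv1$ outside $A$. On $A$ it is bounded by $C_1\sqrt R$, so \eqref{eq:pA} gives $\|\hat\beta\|\le1+C_1$. For every $a\in\HH$, Cauchy--Schwarz and \eqref{eq:mu} give
\begin{equation}\label{eq:betahat}
|\ip{a}{\hat\beta}|=\Big|\sum_z\beta_zF_a(x(z))\Big|\le\sqrt{\frac{C_1}{\Theta\lambda}}\,\|F_a\|_\mu=\frac{\tau_0}{4\sqrt\lambda}\,\|F_a\|_\mu .
\end{equation}
With \eqref{eq:tau}, this implies $|\ip{r}{\hat\beta}|\le\tau_0/4$.

Let $v_0=r\mathbf 1_A$. Then $\|v_0\|\le1$ and, by \eqref{eq:pA},
\begin{equation}\label{eq:v0}
|F_{v_0}(x)|\le\sqrt{p(A)}\le R^{-1/2}\qquad\text{for all }x.
\end{equation}
Since $e_0-\hat\beta$ is supported in $A$, we have $\ip{v_0}{e_0-\hat\beta}=\ip{r}{e_0-\hat\beta}\ge3\tau_0/4$. For large $R$, \eqref{eq:v0} then gives $|\ip{v_0}{\hat\beta}|\ge\tau_0/2$.

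Now split $v_0=Bv_0+(1-B)v_0$. We have
\[
\|Bv_0\|^2\le\ip{v_0}{Bv_0},\qquad\lambda^{-1}\|F_{(1-B)v_0}\|_\mu^2=\ip{v_0}{B(1-B)v_0}\le\ip{v_0}{Bv_0}.
\]
Using the norm of $\hat\beta$ for the first part and \eqref{eq:betahat} for the second,
\[
\tau_0/2\le|\ip{v_0}{\hat\beta}|\le(C_1+2)\,\ip{v_0}{Bv_0}^{1/2}.
\]
Hence $\ip{v_0}{Bv_0}\ge2\gamma_0$ for an absolute constant $\gamma_0>0$.

\emph{Step 5: the labels.} Let $v=v_0-F_{v_0}(x_*)e_{x_*}$ be the projection of $v_0$ orthogonally to $e_{x_*}$, and set $y=F_v$. Then $\|v\|\le1$ and $y(x_*)=0$. By \eqref{eq:v0}, $\|v-v_0\|\le R^{-1/2}$ and $|y|\le2R^{-1/2}$ everywhere. Therefore
\[
\sigma_y^2\le4\kappa/R\le4\Theta C_1\lambda .
\]
For $w=Bv$ and large $R$,
\[
\E[Y\mathbf 1_A]=\ip{Bv}{v_0}\ge2\gamma_0-R^{-1/2}\ge\gamma_0 .
\]
Cauchy--Schwarz and \eqref{eq:pA} give $\E Y^2\ge\gamma_0^2R$, while $|\E Y|=|\ip{w}{r}|\le1$. For large $R$ we conclude that $\Var Y\ge\gamma_0^2R/2=\gamma^2m$, with $\gamma^2=\gamma_0^2/(2\Theta C_1)$.
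\end{proof}

In this construction $\|w\|\ge\gamma_0$, so \eqref{eq:wnorm} gives $\sigma_y\gtrsim\sqrt\lambda$. When $m\asymp1/\lambda$, the labels therefore satisfy $|y|\lesssim\sigma_y$.

\subsection{The dependence on the dimension}

\begin{lemma}\label{lem:kernel}
Suppose that $H$ exceeds a large absolute constant and that $32\le s\le\min\{H/24,D/16\}$. Then $\sup_x|\tilde k(x)-k(x)|\ge\frac1{32}\sqrt{s/D}$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $\tau=1/(100H)$ and $U=\{x:|k(x)|>\tau\}$. We first show that $U$ is small.

Take $n=2\lceil\sqrt d\,\rceil\le4\sqrt H$. Then $\int k^n=I^d$, where $I$ is the probability that $n$ independent uniform elements of $\{-L,\dots,L\}$ sum to zero. Conditioning on all but one of them gives $I\le1/q$. Their variance is at least $L^2/3$, so \eqref{eq:BE}, applied on both sides of zero, gives $I\le4/\sqrt n$. Since $I\le1/3$, these two bounds imply
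\[
\log q+\log d\le5\log(1/I)+4\log4\le11\log(1/I).
\]
By Markov's inequality, $\vol(U)\le(100H)^{4\sqrt H}e^{-H/11}\le e^{-H/12}$ for large $H$. The map $x\mapsto2x$ preserves the uniform measure, so the closed set $W=\{x:x\notin U,\ 2x\notin U\}$ has volume at least $0.99$.

Put $\theta=\sqrt{s/D}\le1/4$ and $X_j(x)=\cos(\omega_j\cdot x)-k(x)$, so that $|\theta X_j|\le1/2$. Consider
\[
\Pi=\int_W\prod_{j=1}^D\big(1+\theta X_j(x)\big)\,dx,\qquad\E\Pi=\vol(W)\ge0.99 .
\]
The covariance
\[
\Sigma(x,x')=\E X_j(x)X_j(x')=\tfrac12k(x-x')+\tfrac12k(x+x')-k(x)k(x')
\]
is bounded by one in absolute value. It is bounded by $2\tau$ unless one of $x$, $x-x'$, $x+x'$ lies in $U$. Hence, for large $H$,
\[
\E\Pi^2=\int_W\!\int_W(1+\theta^2\Sigma)^D\le e^{2s\tau}+3e^{s}\vol(U)\le1.01 .
\]
By Chebyshev's inequality, $\Pi\ge1/2$ with probability at least $3/4$.

On this event, the product is at least $1/2$ at some $x\in W$. Since $\log(1+t)\le t-t^2/4$ for $|t|\le1/2$,
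\begin{equation}\label{eq:riesz}
\theta\sum_jX_j(x)\ge\frac{\theta^2}4\sum_jX_j(x)^2-1 .
\end{equation}
Let $E=\sup|\tilde k-k|$. If $E>1/4$, the conclusion holds. Otherwise,
\[
\frac1D\sum_jX_j(x)^2\ge\frac{1+\tilde k(2x)}2-2|k(x)|\ge\frac{1-\tau-E}2-2\tau\ge\frac14 .
\]
Then \eqref{eq:riesz} gives $\theta DE\ge s/16-1\ge s/32$, that is, $E\ge\theta/32$.
\end{proof}

We apply this to a two-point training set. Let $x_*=(2\pi/q,0,\dots,0)$. Since $q$ is odd and at least $3$, we have $k(x_*)=k(2x_*)=0$. Take
\begin{equation}\label{eq:twopoint}
\mu=(1-\lambda)\delta_{x_*}+\lambda\delta_0,\qquad y=F_{e_0}.
\end{equation}
This measure has order $1$, and $\sigma_y^2=\lambda$. Since $Te_0=\lambda e_0$, we have $w=e_0/2$ and $f=k/2$.

\begin{proposition}\label{prop:twopoint}
There is an absolute constant $C_2$ such that, for the training set \eqref{eq:twopoint}, the error $E=\sup|\tilde f-f|$ satisfies:
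\begin{enumerate}
\item[(a)] if $D\le N/4$, then $E\ge1/(10\sqrt D)$ for every draw;
\item[(b)] if $D\ge C_2$, then $E\gtrsim\min\{1,\sqrt{u/D}\}$ with probability greater than $\delta$;
\item[(c)] if $D\ge C_2$ and $H\ge C_2$, then $E\gtrsim\min\{1,\sqrt{H/D}\}$ with probability at least $0.65$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $\tilde f$ involves at most $2D$ complex exponentials, and the coefficient of $f$ at each of them is $1/(2N)$. The coefficients of $\tilde f-f$ at these frequencies thus sum to at least $\tilde f(0)-D/N\ge1/4-E$. By Cauchy--Schwarz and Parseval's identity, the same sum is at most $\sqrt{2D}\,E$. So $E\ge1/(4+4\sqrt{2D})\ge1/(10\sqrt D)$.

(b) At the test point $x=-x_*$ we have $Te_x=0$, so $r=e_x$. Then $Y=\frac12\cos(\omega\cdot x_*)$ has variance $1/8$, and Lemma \ref{lem:anti} applies with $m=1$.

(c) We use \eqref{eq:id1}, where now $G_w=(\tilde k-k)/2$. By Cauchy--Schwarz, \eqref{eq:svd} and Lemma \ref{lem:order}, $\sup|J|^2\le6\|G_w\|_{\bar\nu}^2$. The right side has mean at most $3/(2D)$, so $\sup|J|\le4/\sqrt D$ with probability at least $0.9$. Take $s=\min\{H/24,D/16\}$ in Lemma \ref{lem:kernel}. With probability at least $0.65$,
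\[
E\ge\frac{\sqrt s/64-4}{\sqrt D}\ge\frac1{128}\sqrt{\frac sD},
\]
provided that $C_2$ is large enough.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem \ref{thm:pauli}(ii)]
We claim that for every $D\ge1$ there is a weighted training set with $\sigma_y=\sigma$ for which, with probability greater than $\delta$,
\begin{equation}\label{eq:claim}
\sup|\tilde f-f|\gtrsim\sigma\min\Big\{1,\sqrt{\frac{H+Qu}{\lambda D}}\Big\}.
\end{equation}
Both models are linear in the labels. The training sets of Propositions \ref{prop:hard} and \ref{prop:twopoint} have $0<\sigma_y\lesssim\sqrt\lambda$. Rescaling them to $\sigma_y=\sigma$ therefore multiplies their errors by a factor $\gtrsim\sigma/\sqrt\lambda$.

\emph{Case 1: $D>\max\{C_2,Q/4\}$.} We can obtain an error $\gtrsim(\sigma/\sqrt\lambda)\min\{1,\sqrt{s/D}\}$, with probability greater than $\delta$, for each of the following values of $s$:
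\begin{itemize}
\item $s=u$, by Proposition \ref{prop:twopoint}(b);
\item $s=H$ if $H\ge C_2$, by Proposition \ref{prop:twopoint}(c);
\item $s=Qu$ if $Q\ge m_0/c_2$, where $c_2=\min\{c_1,1/(4C_\gamma)\}$. This follows from Proposition \ref{prop:hard} with $m=c_2Q$ and Lemma \ref{lem:anti}, since $D\ge Q/4\ge C_\gamma m$.
\end{itemize}
If the second or third value is unavailable, it is $O(u)$. The largest available $s$ is thus $\gtrsim H+Qu$. As $\lambda\le1$, \eqref{eq:claim} follows.

\emph{Case 2: $D\le\max\{C_2,Q/4\}$ and $D\le N/4$.} Here $\lambda D\lesssim1$, and Proposition \ref{prop:twopoint}(a) gives an error $\gtrsim\sigma/\sqrt{\lambda D}\gtrsim\sigma$.

\emph{Case 3: $N/4<D\le\max\{C_2,Q/4\}$.} Since $Q\le N$, we have $D\le C_2$ and $N<4C_2$. Train on the single pair $(0,\sigma)$, so that $\tilde f-f=\sigma(\tilde k-k)/(1+\lambda)$. The mean of $\tilde k-k$ over the torus is $n_0/D-1/N$, where $n_0$ counts the draws equal to the zero frequency. Unless $n_0=D/N$, the error is at least $\sigma/(2ND)\gtrsim\sigma$. If $j=D/N$ is an integer, the binomial law of $n_0$ gives
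\[
\frac{\PP(n_0=j-1)}{\PP(n_0=j)}=\frac{D-j}{D-j+1}\ge\frac23 .
\]
Hence $\PP(n_0\ne D/N)\ge2/5>\delta$. This proves \eqref{eq:claim} in all cases.

Now $D_*=\sigma^2(H+Qu)/(\lambda\epsilon^2)$. If $\epsilon\le c\sigma$ and $D\le cD_*$ with $c$ small enough, \eqref{eq:claim} gives an error of at least $2\epsilon$ with probability greater than $\delta$.

It remains to pass to an ordinary training set. All our label functions are periodic, so we may reduce the inputs modulo $2\pi$. By \eqref{eq:models}, the weight vectors of $f$ and $\tilde f$ are
\[
(T+\lambda)^{-1}S^*y\qquad\text{and}\qquad\rho^{1/2}\big(\rho^{1/2}T\rho^{1/2}+\lambda\big)^{-1}\rho^{1/2}S^*y .
\]
For a fixed bounded $y$, the quantities $T$, $S^*y$ and $\sigma_y$ are continuous in $\mu$ for the total variation distance. The measure $\mu$ is a limit of finitely supported measures with rational weights, and these are ordinary training sets with repeated points. Rescale their labels, by factors tending to one, so that $\sigma_y=\sigma$.

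There are only finitely many draws $(\omega_1,\dots,\omega_D)$. For a close enough approximation, the error therefore exceeds $\epsilon$ on every draw for which it was at least $2\epsilon$. This event has probability greater than $\delta$.
\end{proof}

\end{document}
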